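# Tight Regret Rate for Adversarial Linear Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of adversarial linear bandits with unit switching costs. For every dimension $d$ and horizon $T$, its worst case over compact action sets is of order

$$
\min\Big\{T,\ \Big(\frac{dT}{L}\Big)^{2/3}\min\{d,\log L\}^{1/3}\Big\},\qquad L=\log\Big(16+\frac{T}{d^2}\Big).
$$

The rate thus contains an iterated logarithm of the horizon, which stops growing once it reaches the dimension. At long horizons the rate is $d\,(T/\log T)^{2/3}$. For fixed $d$, this improves the mini-batching upper bound by a factor of order $\log T$. It also exceeds the lower bound inherited from multi-armed bandits by a factor of order $d^{2/3}$.

## 1 Introduction

In an adversarial bandit problem, a learner repeatedly picks an action and observes only the loss of that action. When each change of action also has a price, the learner must pay for every comparison between two actions. The adversary can then hide small differences between actions behind a common fluctuation of all losses. We study this problem for linear losses on a set of actions in $\mathbb R^d$.

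For $K$ arms, Arora, Dekel and Tewari [2] obtained regret $O(K^{1/3}T^{2/3})$ by mini-batching. Dekel, Ding, Koren and Peres [5] matched it up to a factor $\log T$. Gan [8] recently closed that gap by proving the rate $\min\{T,K^{1/3}(T/\log(2+T/K))^{2/3}\}$. Related models charge a metric movement cost [11] or a cost per changed coordinate [6]. For general linear bandits, mini-batching the algorithm of [3] gives $O((dT)^{2/3}\log^{1/3}T)$, while embedding $d+1$ arms gives $\Omega(d^{1/3}(T/\log T)^{2/3})$. These are the best bounds we know of, and they differ in both $d$ and $T$.

In this paper we close both gaps. The rate has the following explanation. A switch between two good actions measures their difference with noise of order $1/L$. A visit to a bad action is affordable only if it is short, and then its noise is of order one. Bad actions therefore help only when they magnify the signal by a factor $L$. This lets the adversary reveal about $\log L$ digits of the optimal action in succession, each of which must be learned afresh. However, ruling out the wrong digits confines the good actions to a face of lower dimension, which can happen only $d$ times. Our upper bounds reflect these two limits with two different regularizers.

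Section 2 defines the problem and lists the published facts we use. Section 3 develops our tools, and Section 4 proves a general regret bound. Section 5 derives the minimax rate, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Problem setup

The learner knows a compact set $\mathcal A\subset\mathbb R^d$ and the horizon $T$. Before play begins, an adversary fixes affine functions $\ell_1,\dots,\ell_T$ that map $\mathcal A$ into $[0,1]$. In round $t$, the learner selects $A_t\in\mathcal A$, possibly at random, and observes $\ell_t(A_t)$.

### 2.1 The minimax regret

**Definition 1 (Regret with switching costs).** The regret of a policy is

$$
\mathrm{REG}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(A_t)+\sum_{t=2}^T\mathbf 1\{A_t\ne A_{t-1}\}\Big]-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a).
$$

**Definition 2 (Minimax regret).** We set $\mathcal R(d,T)=\sup_{\mathcal A}\inf_{\text{policy}}\sup_{\ell_1,\dots,\ell_T}\mathrm{REG}_T$.

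A linear loss $\ell$ with values in $[-1,1]$ gives the admissible loss $(1+\ell)/2$. Conversely, appending a constant coordinate to the actions makes affine losses linear. Our rate therefore also holds for linear losses whenever $d\ge2$.

### 2.2 Notation and standard facts

We write $\|v\|_M^2=v^\top Mv$, and $\nabla f$ for the linear part of an affine function $f$. The letters $c,C$ and the symbol $\asymp$ refer to universal constants. Throughout,

$$
Q=T/d^2,\qquad L=\log(16+Q),\qquad J=\min\{d,\log L\}.
$$

**Fact 1** (Kiefer and Wolfowitz [10]). A compact set $V$ spanning $\mathbb R^d$ carries a finitely supported distribution whose second moment matrix $S$ satisfies $\|v\|_{S^{-1}}^2\le d$ for all $v\in V$.

**Fact 2** (Mini-batching [2]). For two arms and $n$ rounds, some bandit policy has expected regret at most $Cn^{2/3}$, switching costs included.

**Fact 3** (Universal barrier [12, 14]). Every convex body $\mathcal K\subset\mathbb R^d$ has a $d$-self-concordant barrier $F$. In particular, $F$ is smooth and convex on $\operatorname{int}\mathcal K$, has a minimizer $x_0$, and satisfies:

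1. If $\|v\|_{\nabla^2F(x)}<1$, then $x+v\in\operatorname{int}\mathcal K$.
2. $F(x_0+t(y-x_0))\le F(x_0)+d\log\frac1{1-t}$ for $y\in\mathcal K$ and $0\le t<1$.

For the upper bounds we make two reductions. The admissible losses are equicontinuous on $\mathcal A$, so replacing $\mathcal A$ by a sufficiently fine finite subset adds at most $1$ to the regret. Since $d$ is used only as an upper bound on the dimension, we may also assume that $\mathcal K=\operatorname{conv}\mathcal A$ has nonempty interior.

Let $\mathcal K'=x_0+(1-1/T)(\mathcal K-x_0)$, and let $\mathcal F$ be the set of nonzero affine functions that are nonnegative on $\mathcal K$. Applying Fact 1 to $\mathcal A-\mathcal A$ and symmetrizing gives an exchangeable law $\mu$ of a pair of actions $(\tilde a,\tilde a')$ such that

$$
\Sigma=\mathbb E_\mu(\tilde a-\tilde a')(\tilde a-\tilde a')^\top\quad\text{satisfies}\quad\|v\|^2_{\Sigma^{-1}}\le d\ \text{ for all }v\in\mathcal K-\mathcal K.\tag{1}
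$$

## 3 Two-Action Comparisons and Planning Technique

Our construction has three ingredients:

1. an estimate of the difference between two actions that suppresses their common fluctuation;
2. a way to earn back the variance caused by the difference itself;
3. a rule for selecting pairs that are informative and affordable.

We fix integers $n\ge64$ and $b\ge2$, and put $\kappa=1/\log^2n$.

### 3.1 Comparisons and races

A *window* consists of $2n$ consecutive *cells* of $n$ rounds each, indexed by $\mathbb Z_{2n}$. Given actions $a,a'$, let $p_i,q_i$ be their average losses in cell $i$. Define

$$
D=\frac1{2n}\sum_i|p_i-q_i|,\qquad \Lambda=\frac n2\sum_i(p_i+q_i).
$$

**Definition 3 (Comparison and race).** A *comparison* draws $U$ uniformly from $\mathbb Z_{2n}$, plays $a$ in cells $U+1,\dots,U+n$, and plays $a'$ in the other cells. It returns

$$
Z=\frac1{h_n}\sum_{i=1}^n\frac{p_{U+i}-q_{U+1-i}}i,\qquad h_n=\sum_{i=1}^n\frac1i .
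$$

A *race* runs the policy of Fact 2 on $\{a,a'\}$, restarting it in every cell.

**Proposition 1.**

(i) A comparison switches at most twice inside the window and has expected loss $\Lambda$. Moreover,

$$
|Z|\le1,\qquad \mathbb EZ=\frac1{2n}\sum_i(p_i-q_i),\qquad \mathbb EZ^2\le2D+35\kappa .
$$

(ii) The expected loss of a race plus its expected number of switches is at most $\Lambda-n^2(D-C_0\kappa)$, where $C_0$ is universal.

The proof is in Appendix B.1. Weighting observations by their proximity to a switch is the central idea of Gan [8], whose detours play a role similar to that of our races.

### 3.2 Plans and planners

We will spend one window out of $b$ on a pair of actions. The next definition ensures that the other windows can compensate for it.

**Definition 4 (Plan).** A *plan* consists of a point $x\in\mathcal K$ and a finitely supported law $\nu$ of a pair $(y,y')\in\mathcal K^2$. We require that $\bar y=\mathbb E_\nu(y+y')/2$ satisfy $f(\bar y)\le bf(x)$ for all $f\in\mathcal F$. The *matrix* of the plan is

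$$
M=\mathbb E_\nu(y-y')(y-y')^\top+\kappa\Sigma .
$$

By separation, the point $x'=(bx-\bar y)/(b-1)$ then belongs to $\mathcal K$.

**Definition 5 (Planner).** A *planner with range $H$* maps past vectors $g_1,\dots,g_{j-1}\in\mathbb R^d$ to a plan $(x_j,\nu_j)$ with matrix $M_j$. Whenever $\|g_j\|_{M_j}\le1/(2b)$ for all $j$, it guarantees

$$
\sum_j\langle g_j,x_j-x\rangle\le H+\frac14\sum_j\|g_j\|_{M_j}^2\qquad\text{for all }x\in\mathcal K'.
$$

### 3.3 Existence of planners with small range

**Proposition 2.** There is a planner with range $\frac d2\log(1+1/\kappa)$.

The proof, in Appendix B.2, adds a ridge to the log-determinant barrier of [7, 18]. The pair consists of two independent draws from one distribution. Differences of two such draws were also used in [9] for Bayesian bandits with smooth rewards.

**Proposition 3.** If $\log b\ge16$, there is a planner with range $2d+4d^2\log T/\log b$.

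Barrier methods [1] ordinarily pay a factor $\log T$ in their range. Proposition 3 removes this factor when $b$ is a power of $T$. Its proof, in Appendix B.3, glues local quadratic regularizers together with a small multiple of a barrier. Gluing by maxima is a classical device in pluripotential theory [15].

## 4 Main result

Set $B=2n^2b$, $N=\lceil T/B\rceil$ and $\eta=1/(Bd\kappa)$. We append zero losses so that time divides into $N$ blocks of $b$ windows each.

**Algorithm 1.** In each block $j=1,\dots,N$:

1. Obtain a plan $(x,\nu)$ with matrix $M$ from the planner.
2. Draw $(y,y')\sim\nu$, then actions $a,a'$ with conditional means $y,y'$. Independently, draw a uniform window of the block. Put $v=y-y'$, $\tau=\|v\|_{M^{-1}}^2$ and $\gamma=8\eta b\tau$.
3. Do exactly one of the following.
   - With probability $1/2$, draw $(\tilde a,\tilde a')\sim\mu$ and a uniform round $t$ of the block. Play $\tilde a$ in round $t$, and hold one random action of mean $x$ in the other rounds. Put $\xi=4\kappa\,\ell_t(\tilde a)(\tilde a-\tilde a')$.
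   - With probability $(1-\gamma)/2$, compare $a$ and $a'$ in the window, and hold one random action of mean $x'$ outside it. Put $\xi=2Zv/(1-\gamma)$.
   - With probability $\gamma/2$, race $a$ and $a'$ in the window, and hold one random action of mean $x'$ outside it. Put $\xi=0$.
4. Set $\hat\theta_j=M^{-1}\xi$ and give $g_j=\eta\hat\theta_j$ to the planner.

By (1) we have $\tau\le d/\kappa$. Since $n\ge64$, this implies

$$
\gamma\le\frac{4\log^4n}{n^2}\le\frac12,\qquad \|g_j\|_M\le4\eta\sqrt{d/\kappa}\le\frac{2\log^3n}{n^2b}\le\frac1{2b}.\tag{2}
$$

**Theorem 1 (Regret from a planner).** With a planner of range $H$, Algorithm 1 satisfies

$$
\mathrm{REG}_T\le CN+B^2d\kappa H .
$$

*Proof.* Let $\theta_j$ be the average of $\nabla\ell_t$ over block $j$, and let $\mathbb E_j$ denote expectation given the earlier blocks. Let $D_j$ be the value of $D$ for the pair and window drawn in step 2.

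Exchangeability gives $\mathbb E_\mu[2\ell_t(\tilde a)(\tilde a-\tilde a')]=\Sigma\nabla\ell_t$. By Proposition 1(i), the conditional mean of $Z$ given $(y,y')$ is $\langle\theta_j,v\rangle$. Hence $\mathbb E_j\xi=M_j\theta_j$, and $\hat\theta_j$ is unbiased. Also, $\mathbb E_j\tau_j=\operatorname{tr}(M_j^{-1}\mathbb E_jvv^\top)\le d$, so

$$
\mathbb E_j\|\hat\theta_j\|_{M_j}^2\le8\kappa d+4\,\mathbb E_j[\tau_j(2D_j+35\kappa)]\le148\kappa d+8\,\mathbb E_j[\tau_jD_j].\tag{3}
$$

Suppose first that every race were replaced by a comparison. Since $(1-1/b)x'+\bar y/b=x$, the expected cost of the block would be at most $\sum_t\ell_t(x_j)+5$. The constant covers the switches and the single exploratory round. By Proposition 1(ii), using races lowers this bound by

$$
\mathbb E_j\Big[\frac{\gamma_j}2\,n^2(D_j-C_0\kappa)\Big]=2\eta B\,\mathbb E_j[\tau_j(D_j-C_0\kappa)].
$$

Let $x^\star\in\mathcal K'$ be the contracted image of a best action. Then

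$$
\begin{aligned}
\mathrm{REG}_T
&\overset{(a)}\le 2+5N+B\sum_j\mathbb E\big[\langle\theta_j,x_j-x^\star\rangle-2\eta\tau_j(D_j-C_0\kappa)\big]\\
&\overset{(b)}= 2+5N+B\sum_j\mathbb E\big[\langle\hat\theta_j,x_j-x^\star\rangle-2\eta\tau_j(D_j-C_0\kappa)\big]\\
&\overset{(c)}\le 2+5N+\frac{BH}\eta+\eta B\sum_j\mathbb E\Big[\tfrac14\|\hat\theta_j\|_{M_j}^2-2\tau_jD_j+2C_0\kappa\tau_j\Big]\\
&\overset{(d)}\le 2+5N+\frac{BH}\eta+(37+2C_0)\,\eta BN\kappa d\\
&\overset{(e)}= 2+(42+2C_0)N+B^2d\kappa H .
\end{aligned}
$$

Here (a) sums the block costs and charges $1$ each for discretization and contraction; (b) uses unbiasedness; (c) is the planner's guarantee, which applies by (2); (d) uses (3), after which the terms $\tau_jD_j$ cancel; and (e) substitutes the value of $\eta$. ∎

## 5 Application to the minimax regret

Using the better of the two planners gives a bound for every action set.

**Corollary 1.** If $Q$ exceeds a universal constant, then $\mathcal R(d,T)\le C(dT/L)^{2/3}J^{1/3}$.

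*Proof.* Take $n=\lceil Q^{1/12}\rceil$, $B_*=(QL^2/J)^{1/3}$ and $b=\lceil B_*/(2n^2)\rceil$. For large $Q$ we have $\kappa\asymp L^{-2}$, $b\ge Q^{1/6}/8$, $B_*\le B\le2B_*$ and $N\le2T/B_*$.

If $J=\log L$, Proposition 2 gives $H\le CdJ$. Otherwise $J=d<\log L$, so $\log T\le2L\le C\log b$, and Proposition 3 gives $H\le CdJ$. In both cases Theorem 1 yields

$$
\mathrm{REG}_T\le C\Big(\frac T{B_*}+\frac{B_*^2d^2J}{L^2}\Big)=\frac{2CT}{B_*}=2C\Big(\frac{dT}L\Big)^{2/3}J^{1/3}.\qquad∎
$$

**Proposition 4.** If $Q$ exceeds a universal constant, there is a polytope $\mathcal A\subset\mathbb R^d$ on which every policy has regret at least $c(dT/L)^{2/3}J^{1/3}$ for some loss sequence.

The proof is in Appendix B.4. It uses multiscale noise as in [5, 8] and coordinatewise testing as in [4, 16]. Lower bounds that gain a factor from successive stages appear in [13], for action sets that change over time. Here all stages must fit into one fixed set, and clipping is unavailable because the losses must remain affine.

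**Theorem 2 (Minimax rate).** For all integers $d,T\ge1$,

$$
\mathcal R(d,T)\asymp\min\Big\{T,\ \Big(\frac{dT}L\Big)^{2/3}\min\{d,\log L\}^{1/3}\Big\}.
$$

The same rate holds if the supremum is restricted to convex sets, or to finite sets.

*Proof.* Let $Q_0$ exceed the thresholds of Corollary 1 and Proposition 4. These two results cover $Q\ge Q_0$.

For $Q<Q_0$, the claimed rate is of order $T$, and a constant action has regret at most $T$. If $T\ge Q_0$, apply Proposition 4 in dimension $d'=\lfloor\sqrt{T/Q_0}\rfloor\le d$. Since $T/d'^2\in[Q_0,4Q_0]$, this gives regret at least $cT$. If $T<Q_0$, take $\mathcal A=[0,1]$, choose $\ell_1(a)$ uniformly between $a$ and $1-a$, and set the later losses to zero. The regret is at least $1/2\ge T/(2Q_0)$.

Finally, a lower bound for a polytope also holds for its set of vertices. ∎

## 6 Conclusion

We have found the minimax regret of adversarial linear bandits with unit switching costs for all dimensions and horizons. It is linear until $T$ is of order $d^2$. It then has order $(dT/L)^{2/3}(\log L)^{1/3}$, and becomes $d\,(T/\log T)^{2/3}$ once $T$ is doubly exponential in $d$. The result concerns expected regret against oblivious adversaries on the hardest action set, and we make no claim of computational efficiency. Efficient planners and a constant-factor formula for each individual action set are natural next questions.

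## A Additional Lemmata

**Lemma 1.** For $|\varphi|\le\pi$, we have $\big|\sum_{i=1}^n i^{-1}\sin((i-\frac12)\varphi)\big|\le1+\pi$.

*Proof.* By symmetry, assume $\varphi>0$. The terms with $i\le1/\varphi$ contribute at most $1$. The partial sums $\sum_{i\le r}\sin((i-\frac12)\varphi)=\sin^2(r\varphi/2)/\sin(\varphi/2)$ lie in $[0,\pi/\varphi]$. By Abel summation, the remaining terms contribute at most $\pi$ in absolute value. ∎

**Lemma 2 (Follow the regularized leader).** Let $\psi:\mathcal P\to\mathbb R$ and $x:\mathcal P\to\mathbb R^d$ be continuous on a compact set $\mathcal P$. Let $p_j$ minimize $G_j=\psi+\sum_{i<j}\langle g_i,x(\cdot)\rangle$. Suppose that for all $j$ and all $q\in\mathcal P$,

$$
G_j(q)-G_j(p_j)\ge\langle g_j,x(p_j)-x(q)\rangle-e_j .
$$

Then $\sum_j\langle g_j,x(p_j)-x(q)\rangle\le\max\psi-\min\psi+\sum_je_j$ for all $q$.

*Proof.* The hypothesis gives $\min G_{j+1}\ge\min G_j+\langle g_j,x(p_j)\rangle-e_j$. Sum over $j$, and bound the last minimum by the value at $q$. ∎

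**Lemma 3 (A bounded affine channel).** Let $\zeta$ be uniform on $[0,1]$. For $|x|\le1/2$, let $\mathbb Q_x$ be the law of $\zeta+x\zeta(1-\zeta)$. Then $\mathbb Q_x$ is supported on $[0,1]$, has mean $1/2+x/6$, and satisfies $\mathrm{KL}(\mathbb Q_x\|\mathbb Q_{x'})\le216(x-x')^2$.

*Proof.* The map $\zeta\mapsto\zeta+x\zeta(1-\zeta)$ is an increasing bijection of $[0,1]$. The resulting density is $q_x(y)=((1+x)^2-4xy)^{-1/2}\in[2/3,2]$, and $|\partial_xq_x(y)|=|1+x-2y|\,q_x(y)^3\le12$. The relative entropy is at most the $\chi^2$-divergence, which is at most $\frac32\cdot144\,(x-x')^2$. ∎

**Lemma 4 (Multiscale noise).** For independent standard Gaussians $G_{r,i}$, define

$$
W_t=\frac1{3\sqrt h}\sum_{r=0}^{h-1}G_{r,\lceil t/2^r\rceil},\qquad 1\le t\le T_0 .
$$

Then $\mathbb EW_t^2=1/9$, and the covariance $\Gamma$ of $W$ is invertible. If $\Delta\in\mathbb R^{T_0}$ changes value at most $S$ times, then

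$$
\Delta^\top\Gamma^{-1}\Delta\le9h\|\Delta\|_\infty^2\big(2h(S+1)+2^{1-h}T_0\big).
$$

*Proof.* The terms with $r=0$ make $\Gamma$ invertible. Write $W=\Phi G$. Split each interval on which $\Delta$ is constant into maximal dyadic intervals of length at most $2^{h-1}$. Each shorter length occurs at most twice per interval, so there are at most $2h(S+1)+2^{1-h}T_0$ pieces in total.

Let $z$ equal $3\sqrt h$ times the value of $\Delta$ on the coordinates that index these pieces, and zero elsewhere. Then $\Phi z=\Delta$. Since $\Phi^\top\Gamma^{-1}\Phi$ is an orthogonal projection, $\Delta^\top\Gamma^{-1}\Delta\le\|z\|_2^2$. ∎

## B Proofs

### B.1 Proof of Proposition 1

In a comparison, each action occupies a cyclic interval of cells, and each cell receives each action with probability $1/2$. This gives the number of switches and the expected loss. The weights $1/(ih_n)$ sum to one and every shifted index is uniform, which gives $|Z|\le1$ and the value of $\mathbb EZ$.

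For the second moment, put $\tilde q=q-\frac12$ and write

$$
Z=\frac1{h_n}\sum_{i=1}^n\frac{(p-q)_{U+i}}i+\frac1{h_n}\sum_{i=1}^n\frac{\tilde q_{U+i}-\tilde q_{U+1-i}}i .
$$

By Jensen's inequality, the first term has second moment at most $\frac1{2n}\sum_i(p_i-q_i)^2\le D$. The second term is a convolution on $\mathbb Z_{2n}$. At frequency $\varphi$, its Fourier multiplier has modulus

$$
\frac2{h_n}\Big|\sum_{i=1}^n\frac{\sin((i-\frac12)\varphi)}i\Big|\le\frac{2(1+\pi)}{\log n}
$$

by Lemma 1. Since $|\tilde q|\le1/2$, Parseval's identity bounds its second moment by $(1+\pi)^2\kappa$. Part (i) follows from $2(1+\pi)^2<35$.

By Fact 2, the expected cost of a race is at most

$$
\sum_i\big(n\min\{p_i,q_i\}+Cn^{2/3}+1\big)=\Lambda-n^2D+2n(Cn^{2/3}+1).
$$

The last term is at most $C_0n^2\kappa$, which proves (ii). ∎

### B.2 Proof of Proposition 2

For a distribution $p$ on $\mathcal A$, let $x(p)$ be its mean, and set

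$$
M(p)=2\operatorname{Cov}(p)+\kappa\Sigma,\qquad \psi(p)=-\tfrac12\log\det M(p).
$$

Choose $p_j$ as in Lemma 2. Then $(x(p_j),\,p_j\otimes p_j)$ is a plan with matrix $M(p_j)$.

By (1), $\operatorname{tr}(2\Sigma^{-1}\operatorname{Cov}(p))\le d$. The inequality of arithmetic and geometric means therefore gives

$$
1\le\frac{\det M(p)}{\det(\kappa\Sigma)}\le(1+1/\kappa)^d .
$$

Hence $\max\psi-\min\psi\le\frac d2\log(1+1/\kappa)$.

Now write $p=p_j$, $x=x(p)$, $y=x(q)$ and $M=M(p)$. We have

$$
\operatorname{Cov}(q)-\operatorname{Cov}(p)=\sum_a(q_a-p_a)(a-x)(a-x)^\top-(y-x)(y-x)^\top .
$$

Concavity of $\log\det$ then yields

$$
\psi(q)\ge\psi(p)-\sum_a(q_a-p_a)\|a-x\|_{M^{-1}}^2+\|y-x\|_{M^{-1}}^2 .
$$

The middle term, with its sign, is the derivative of $\psi$ at $p$ in the direction $q-p$. First-order optimality of $p$ thus implies

$$
G_j(q)-G_j(p)\ge\|y-x\|_{M^{-1}}^2\ge\langle g_j,x-y\rangle-\tfrac14\|g_j\|_M^2 .
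$$

Lemma 2 completes the proof. ∎

### B.3 Proof of Proposition 3

**Step 1: a metric controlled by the barrier.** On $\operatorname{int}\mathcal K$, consider Thompson's metric [17],

$$
\rho(x,z)=\sup_{f\in\mathcal F}\Big|\log\frac{f(x)}{f(z)}\Big| .
$$

The supremum is attained among the finitely many facet functions of $\mathcal K$, so $\rho$ is continuous. Let $D_F(x,z)=F(x)-F(z)-\langle\nabla F(z),x-z\rangle$.

For $f\in\mathcal F$, Fact 3(1) implies $\nabla^2F\succeq\nabla f\nabla f^\top/f^2$. Indeed, otherwise some step of local norm below one would reach a zero of $f$. Thus $F+\log f$ is convex. With $r=f(x)/f(z)$, we obtain $D_F(x,z)\ge r-1-\log r\ge|\log r|-1$. Consequently,

$$
\rho(x,z)\le1+D_F(x,z).\tag{4}
$$

**Step 2: the regularizer.** Put $R=\frac12\log b\ge8$ and $\omega=d/(R-4)$. By compactness, there is a finite set $\mathcal Z\subset\mathcal K'$ such that each $x\in\mathcal K'$ has some $z\in\mathcal Z$ with $D_F(x,z)\le1$.

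For $z\in\mathcal Z$, the ball $\mathcal U_z=\{y:\rho(y,z)\le R\}$ is a compact neighborhood of $z$. Fact 1 gives a law $\mu_z$ on $\mathcal U_z$ such that $S_z=\mathbb E_{\mu_z}(y-z)(y-z)^\top$ satisfies $\|y-z\|^2_{S_z^{-1}}\le d$ on $\mathcal U_z$. For $x\in\mathcal K'$, define

$$
\psi_z(x)=\omega\big(F(x)-D_F(x,z)\big)+\|x-z\|_{S_z^{-1}}^2,\qquad
\psi(x)=\max_{z\in\mathcal Z:\ \rho(x,z)\le R}\psi_z(x).
$$

Since $F(x)-D_F(x,z)$ is affine in $x$, each $\psi_z$ is a convex quadratic. By (4), any $z$ with $D_F(x,z)\le1$ takes part in the maximum. Hence

$$
\omega F(x)-\omega\le\psi(x)\le\omega F(x)+d.\tag{5}
$$

Fact 3(2) now gives

$$
\max\psi-\min\psi\le\omega d\log T+\omega+d\le2d+\frac{4d^2\log T}{\log b}.
$$

Call $z$ *active* at $x$ if it attains the maximum. By the lower bound in (5), an active $z$ satisfies $D_F(x,z)\le1+d/\omega=R-3$. By (4), it then satisfies $\rho(x,z)\le R-2$. The triangle inequality shows that, for $x,y\in\mathcal K'$,

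$$
\rho(x,y)\le1\quad\Longrightarrow\quad\psi(y)=\max_{z\in\mathcal Z:\ \rho(x,z)\le R-1}\psi_z(y).\tag{6}
$$

So $\psi$ is locally a maximum of a fixed finite family of convex functions. It is therefore continuous and convex on $\mathcal K'$.

**Step 3: the plan.** Let $x$ minimize $G=\psi+\langle\sum_{i<j}g_i,\cdot\rangle$ on $\mathcal K'$. By (6) and the optimality condition for a finite maximum, there is a distribution $\lambda$ on the points active at $x$ such that

$$
\Big\langle\sum_{i<j}g_i+\sum_z\lambda_z\nabla\psi_z(x),\ y-x\Big\rangle\ge0\qquad\text{for all }y\in\mathcal K'.\tag{7}
$$

Let $\nu$ be the law of $(y,z)$, where $z\sim\lambda$ and then $y\sim\mu_z$. Both points lie within distance $2R=\log b$ of $x$. Therefore

$$
f(y),f(z)\in[0,bf(x)]\qquad\text{for all }f\in\mathcal F.\tag{8}
$$

Thus $(x,\nu)$ is a plan. Its matrix is $M=S+\kappa\Sigma$, where $S=\sum_z\lambda_zS_z$.

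**Step 4: stability.** For $y\in\mathcal K'$, put $r=\|y-x\|_{S^{-1}}$. By (8), $\|\nabla f\|_S\le bf(x)$ for all $f\in\mathcal F$. If $r\le1/(2b)$, it follows that $|f(y)-f(x)|\le f(x)/2$, and so $\rho(x,y)\le1$. In that case (6), (7) and the matrix convexity of the inverse give

$$
G(y)-G(x)\ge\sum_z\lambda_z\|y-x\|^2_{S_z^{-1}}\ge r^2 .
$$

Convexity along the segment from $x$ to $y$ extends this to $G(y)-G(x)\ge\min\{r^2,r/(2b)\}$ for every $y\in\mathcal K'$. If $\|g_j\|_M\le1/(2b)$, then

$$
\langle g_j,x-y\rangle\le r\|g_j\|_M\le\min\{r^2,r/(2b)\}+\tfrac14\|g_j\|_M^2 .
$$

Lemma 2, with $\mathcal P=\mathcal K'$ and the identity map, completes the proof. ∎

### B.4 Proof of Proposition 4

**Step 1: parameters.** Set

$$
I=\min\Big\{\Big\lfloor\frac{d+2}3\Big\rfloor,\Big\lfloor\frac{\log L}4\Big\rfloor\Big\},\quad
m=\Big\lfloor\frac d{3I-2}\Big\rfloor,\quad k=mI,\quad T_0=\Big\lfloor\frac TI\Big\rfloor,
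$$

$$
\varepsilon=c_0\Big(\frac{k^2}{T_0L^2}\Big)^{1/3},\qquad h=1+\lceil\log_2(1/\varepsilon)\rceil .
$$

The small constant $c_0$ is fixed in Step 5, and the threshold on $Q$ is chosen afterwards. For large $Q$ we have $I\ge J/8$, $d/6\le k\le d$ and $\varepsilon\asymp c_0(I/(QL^2))^{1/3}$. Consequently,

$$
I\cdot324^I\le L^2,\qquad 9^I\le L,\qquad \varepsilon L^2\le\tfrac12,\qquad \varepsilon T_0\ge1,\qquad h\le L.\tag{9}
$$

**Step 2: the action set.** Consider arrays $s=(s_1,\dots,s_I)$ with rows $s_l\in\{\pm1\}^k$. Split the $k$ columns into $m$ groups of size $I$. For a group $g$, let $y_{l,g}(s)\in[0,1)$ be the number whose $I$ binary digits are $(1+s_{l,i})/2$, for $i\in g$. Define

$$
a(s)=\Big(\sum_{l=1}^I9^{-l}s_l,\ \big(y_{l,g}(s),\,y_{l,g}(s)^2\big)_{l<I,\ g}\Big)\in\mathbb R^{m(3I-2)}\subseteq\mathbb R^d .
$$

These points are distinct, and we let $\mathcal A$ be their convex hull. For each $a\in\mathcal A$, fix measurably a distribution on arrays under which $a(s)$ has mean $a$. Use the point mass at $s$ when $a=a(s)$. Every function of $s$ then extends to $\mathcal A$ by averaging.

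**Step 3: the losses.** Draw a uniform array $\sigma$ and put $a^\star=a(\sigma)$. There are $I$ epochs of $T_0$ rounds, followed by zero losses. In epoch $j$, define

$$
\alpha(s)=\sum_{l\ge j}9^{j-l}s_l,\qquad
\beta(s)=\sum_{l<j}9^{j-l}(s_l-\sigma_l),\qquad
P(s)=\frac1k\sum_{l<j}\sum_g\big(y_{l,g}(s)-y_{l,g}(\sigma)\big)^2 .
$$

These functions depend on $\sigma$ only through its rows before $j$. Both $\alpha+\beta$ and the penalty $P\in[0,1]$ are affine functions of the action.

We have $\|\alpha-s_j\|_\infty\le1/8$ and $\|\beta\|_\infty\le9^I$. If $\beta_i(s)\ne0$, then the group of column $i$ contributes at least $4^{-I}/k$ to $P(s)$. Thus at most $I4^IkP(s)$ coordinates of $\beta(s)$ are nonzero. By (9) and convexity, on all of $\mathcal A$,

$$
\max\{\|\beta\|_1,\|\beta\|_2^2\}\le L^2kP.\tag{10}
$$

Put $u=-\frac\varepsilon k\langle\sigma_j,\alpha\rangle$ and $w=-\frac\varepsilon k\langle\sigma_j,\beta\rangle$. Then

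$$
|u|\le\tfrac98\varepsilon,\qquad |w|\le\tfrac12P,\qquad |u|+|w|\le2\varepsilon L\le1.\tag{11}
$$

In each epoch, draw a fresh process $W$ as in Lemma 4 and independent variables $\zeta_t$, uniform on $[0,1]$. The losses are

$$
\ell_t(a)=\zeta_t+\zeta_t(1-\zeta_t)X_t(a),\qquad
X_t(a)=\tfrac18\big[\sin W_t+(u(a)+w(a))\cos W_t+P(a)\big].
$$

They are affine and chosen obliviously. Since $|X_t|\le1/2$, they take values in $[0,1]$.

**Step 4: the information in one epoch.** Fix a policy and an epoch $j$. Condition on the policy's random seed, on $\sigma_1,\dots,\sigma_{j-1}$, and on all earlier noise. The row $\sigma_j$ remains uniform. Let $S$ be the expected number of switches inside the epoch, and let $\Pi=\mathbb E\sum_tP(A_t)$.

Augment the observation $Y_t=\ell_t(A_t)$ with $V_t=W_t+u(A_t)$. Let $\mathbb P$ be the law of $(V_t,Y_t)_{t\le T_0}$ for a given $\sigma_j$. Let $\mathbb P^i$ be the law after flipping coordinate $i$ of $\sigma_j$, and let $u^i,w^i$ be the corresponding functions. We apply the chain rule to $\mathrm{KL}(\mathbb P\|\mathbb P^i)$ in the order $V_1,Y_1,V_2,Y_2,\dots$.

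*The terms $V_t$.* Put $\Delta_t=u(A_t)-u^i(A_t)$. This sequence is predictable, is bounded by $9\varepsilon/(4k)$, and changes only at switches. Write $\Gamma=EE^\top$ with $E$ lower triangular.

Given the past, $V_t$ is Gaussian with variance $E_{tt}^2$ under both laws. The two conditional means differ by $E_{tt}(E^{-1}\Delta)_t$. These terms therefore sum to $\frac12\mathbb E_{\mathbb P}[\Delta^\top\Gamma^{-1}\Delta]$. After averaging over $\sigma_j$, Lemma 4 and (9) bound this by

$$
C\,\frac{\varepsilon^2L^2}{k^2}\,(S+\varepsilon T_0).
$$

*The terms $Y_t$.* Given the past and $V_t$, the observation $Y_t$ has law $\mathbb Q_X$, where

$$
8X=\sin(V_t-u)+(u+w)\cos(V_t-u)+P
$$

and $u,w,P$ are evaluated at $A_t$. The derivative of the right side in $u$ is $(u+w)\sin(V_t-u)$, because the two cosine terms cancel. Its derivative in $w$ is $\cos(V_t-u)$. By (11), the flip changes $8X$ by at most

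$$
2\varepsilon L\cdot\frac{9\varepsilon}{4k}+\frac{2\varepsilon}k|\beta_i(A_t)| .
$$

Apply Lemma 3, sum over $t$, and average over $i$ and $\sigma_j$ using (10). These terms contribute at most

$$
C\,\frac{\varepsilon^2L^2}{k^2}\,(\varepsilon^2T_0+\Pi).
$$

Let $\bar K$ be the average of $\mathrm{KL}(\mathbb P\|\mathbb P^i)$ over $i$ and $\sigma_j$. Adding the two contributions and using $\varepsilon^3L^2T_0/k^2=c_0^3$, we obtain

$$
\bar K\le C_1c_0^3\,\frac{S+\Pi+\varepsilon T_0}{\varepsilon T_0},\tag{12}
$$

where $C_1$ does not depend on $c_0$.

**Step 5: the regret in one epoch.** We have $P(a^\star)=w(a^\star)=0$. By Lemma 3, the expected regret against $a^\star$ in the epoch, including its internal switches, is

$$
r_j=S+\frac1{48}\sum_t\mathbb E\big[(u(A_t)-u(a^\star)+w(A_t))\cos W_t+P(A_t)\big].
$$

We use three estimates. First, $\|\alpha-s_j\|_\infty\le1/8$ gives

$$
u(A_t)-u(a^\star)\ge\varepsilon\Big(\frac34-\frac1k\langle\sigma_j,s_j(A_t)\rangle\Big).
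$$

Second, every coordinate of $s_j(A_t)$ lies in $[-1,1]$. Pairing each $\sigma_j$ with its flips, and applying Pinsker's and Jensen's inequalities, gives

$$
\frac1k\,\mathbb E\langle\sigma_j,s_j(A_t)\rangle\le\sqrt{\bar K/2}.
$$

Third, $|u(A_t)-u(a^\star)|\le9\varepsilon/4$ and $\mathbb E(1-\cos W_t)\le1/18$. Replacing the factor $\cos W_t$ on this difference by $1$ therefore changes the expectation by at most $\varepsilon/8$.

Together with $|w|\le P/2$, these estimates yield

$$
r_j\ge S+\frac1{48}\Big[\frac\Pi2+\varepsilon T_0\Big(\frac58-\sqrt{\bar K/2}\Big)\Big].
$$

Choose $c_0$ so that $C_1c_0^3\le1/32$. The fraction in (12) is at least one, so it is at least its own square root. Hence

$$
\varepsilon T_0\sqrt{\bar K/2}\le\frac{S+\Pi+\varepsilon T_0}8,
$$

and therefore $r_j\ge\varepsilon T_0/96$.

Removing the conditioning and summing over the epochs, the regret averaged over the random losses is at least

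$$
\frac{I\varepsilon T_0}{96}=\frac{c_0}{96}\,I\Big(\frac{kT_0}L\Big)^{2/3}\ge c\Big(\frac{dT}L\Big)^{2/3}J^{1/3}.
$$

Some realization of the losses attains at least this value. ∎
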